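\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\mathfrak{a}}
\newcommand{\gn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\Qr}{Q_{\mathrm{ran}}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ind}{ind}

\title{A Root System Formula for the Query Complexity of Generalized Vector Equilibrium Problems on Symmetric Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a non-flat symmetric Hadamard manifold of dimension $n$ and rank $r$ with no hyperbolic plane as a factor. We consider quasiconvex-like generalized vector equilibrium problems on $M$ that satisfy a Lipschitz condition in the first variable and are coercive outside a ball of radius $R\ge1$. For $\eps\le\eps_0(M)$, the worst-case number of queries needed to find an $\eps$-solution is
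\[
\eps^{1-n}R^{(r-1)/2}e^{\lambda R},\qquad \lambda=\min_{\alpha\ \mathrm{simple}}|2\rho-\alpha|,
\]
up to factors depending only on $M$. Here $2\rho$ is the sum of the positive roots, counted with multiplicity. A deterministic algorithm attains this order, and no randomized algorithm improves it. On the hyperbolic plane the order is $R^2/\eps$. On products with a hyperbolic plane factor we determine the exponential rate, which is again $\lambda$.
\end{abstract}

\section{Introduction}

The generalized vector equilibrium problem (GVEP) is a common format for optimization, fixed point and Nash problems; see Ansari and Yao~\cite{AY}. On Hadamard manifolds, existence of solutions was studied by Colao et al.~\cite{CLMM} and Bento et al.~\cite{BCM} in the scalar case, and by Batista, Bento and Ferreira~\cite{BBF} for the GVEP. The last paper ends by calling for algorithms. Convergence results in this setting usually add some form of monotonicity, see for instance \cite{CLMM,DP}, whereas the existence theory needs none. We ask how much it costs to find a solution without monotonicity, and how the geometry enters that cost.

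In Euclidean space of fixed dimension $n$, finding an $\eps$-fixed point in a ball of radius $R$ takes on the order of $(R/\eps)^{n-1}$ queries. This follows from work of Hirsch et al.~\cite{HPV} and Chen and Deng~\cite{CD} for deterministic algorithms, and of Chen and Teng~\cite{CT} for randomized ones. Friedl et al.~\cite{FISV} and Gerbner et al.~\cite{GKPRW} related discrete versions of the problem to graph separators. For convex minimization, negative curvature is known to raise the cost \cite{CB,Cr}, but the cost remains polynomial in $R$. On the geometric side, Benjamini et al.~\cite{BST} and Hume et al.~\cite{HMT1,HMT2} computed separation profiles of symmetric spaces. In rank one their exponents agree with ours. In higher rank the profile, which concerns the best connected sets of a given volume, does not give the behavior of balls.

In this paper we treat symmetric Hadamard manifolds. They include the hyperbolic spaces and the manifolds of positive definite matrices. For Lipschitz problems and small $\eps$, Theorem~\ref{th:main} gives the exact order of the deterministic and of the randomized complexity, jointly in $R$ and $\eps$. It covers every non-flat such manifold without a hyperbolic plane factor, and the hyperbolic plane itself. For example, on $m\times m$ positive definite matrices with $m\ge3$, the order is
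\[
\eps^{1-m(m+1)/2}\,R^{(m-1)/2}\exp\Big(R\sqrt{(m^3-m-6)/12}\Big).
\]

The upper bound uses the familiar scheme of cutting the domain and computing degrees \cite{CD,FISV}, with cuts adapted to one simple root. The main work is the lower bound. As in \cite{HPV}, we hide the solution at the end of a flow. We then compare pairs of instances in the spirit of Aaronson~\cite{Aa}, using paths of low congestion as in \cite{BCR,HMT2}. Independent random paths overload some cells, and this would spoil the Lipschitz condition. We avoid any loss by putting the paths on nearly disjoint tracks built from the Iwasawa decomposition, conditioning on the absence of overload, and subtracting a flow that depends only on the total divergence.

Section~\ref{s:basic} collects notation and known facts. Section~\ref{s:main} contains the main theorem and its proof, and Section~\ref{s:final} lists what remains open.

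\section{Notation and basic results}\label{s:basic}

\subsection{Riemannian geometry}

Throughout, $M$ is a non-flat symmetric Hadamard manifold of dimension $n$, that is, the product of a symmetric space of noncompact type and a possibly trivial Euclidean space. Its distance is $d$, and $o$ is a base point. We write $B(x,t)$ for open balls and $B_R$ for the closed ball of radius $R$ about $o$. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$. So does $c>0$, which may change from line to line.

Bowditch~\cite{Bo} proves that a manifold of bounded geometry has a smooth triangulation that is bi-Lipschitz to a complex of regular unit simplices, with a constant depending only on the dimension and on the bounds for curvature and injectivity radius. Applied to rescalings of $M$, this gives the following.

\begin{lemma}\label{l:tri}
For every $h\in(0,1]$, $M$ has a triangulation whose $n$-simplices have diameter at most $h$ and are $O(1)$-bi-Lipschitz to the regular simplex of side $h$.
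\end{lemma}

By homogeneity we may assume that $o$ is the barycenter of an $n$-simplex. In the \emph{dual graph}, two $n$-simplices are adjacent when they share an $(n-1)$-face. Since $M$ is a manifold, the $n$-simplices that meet a given connected set form a connected subgraph.

\subsection{Symmetric spaces}

For the structure theory we refer to \cite{He1,He2}. Let $\ga\subset T_oM$ be the tangent space of a maximal flat, Euclidean factor included, and let $r=\dim\ga$. The metric identifies $\ga$ with its dual. Let $\ga^+$ be a closed Weyl chamber, $\Sigma^+$ the set of positive roots, $m_\beta$ their multiplicities, and $\Delta$ the set of simple roots. The \emph{height} of a root is the sum of its coefficients in $\Delta$. Put
\begin{equation}\label{eq:lambda}
2\rho=\sum_{\beta\in\Sigma^+}m_\beta\beta,\qquad \lambda=\min_{\alpha\in\Delta}|2\rho-\alpha|.
\end{equation}
For distinct simple roots $\alpha,\alpha'$ one has
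\begin{equation}\label{eq:rho}
\langle2\rho,\alpha\rangle=(m_\alpha+2m_{2\alpha})|\alpha|^2,\qquad\langle\alpha,\alpha'\rangle\le0.
\end{equation}
Note that $\lambda=0$ exactly when $M$ is the product of a hyperbolic plane and $\R^{n-2}$.

\smallskip\noindent\emph{Polar coordinates.} Let $K$ be the connected isotropy group of the factor of noncompact type. Every point is $x=k\exp_oH$ with $k\in K$ and a unique $H=H(x)\in\ga^+$, and the map $x\mapsto H(x)$ is $1$-Lipschitz. Outside a set of codimension at least two, the metric is $|dH|^2+\sum_\beta\sinh^2\beta(H)\,|(k^{-1}dk)_\beta|^2$. The volume is a constant multiple of $J(H)\,dk\,dH$, where $J(H)=\prod_\beta\sinh^{m_\beta}\beta(H)$.

For $\alpha\in\Delta$, choose $\omega_\alpha\in\ga$ on which $\alpha$ equals $1$ and the other simple roots vanish. If $\alpha(H)>0$, the stabilizer of $H$ fixes $\omega_\alpha$. Hence $\pi(k\exp_oH)=k\omega_\alpha$ defines a continuous map from $\{\alpha(H(x))>0\}$ to the compact manifold $K\omega_\alpha$. Its differential involves only the roots with $\beta(\omega_\alpha)>0$, and these satisfy $\beta\ge\alpha$ on $\ga^+$. Therefore $\pi$ is locally Lipschitz, with
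\begin{equation}\label{eq:pi}
|d\pi_x|\lesssim1/\sinh\alpha(H(x)).
\end{equation}
The dimension of $K\omega_\alpha$ is the sum of the multiplicities of these roots. It equals one only when $\alpha$ is the root of a hyperbolic plane factor.

\smallskip\noindent\emph{Horospherical coordinates.} Let $N$ be the simply connected nilpotent group with Lie algebra $\gn=\bigoplus_{\beta\in\Sigma^+}\mathfrak g_\beta$. This algebra is graded by height and generated by the simple root spaces. The Iwasawa decomposition identifies $M$ with $N\times\ga$, with $o=(1,0)$, and with metric and volume
\begin{equation}\label{eq:horo}
|dH|^2+\sum_{\beta\in\Sigma^+}e^{2\beta(H)}|(y^{-1}dy)_\beta|^2,\qquad e^{2\rho(H)}\,dy\,dH .
\end{equation}
Here $dy$ is Haar measure, which is bi-invariant and equals Lebesgue measure in exponential coordinates. We call $H$ the \emph{level} of $(y,H)$.

Fix an orthonormal basis $X_1,\dots,X_{n-r}$ of $\gn$ with $X_j\in\mathfrak g_{\beta_j}$, and call $X_j$ \emph{simple} if $\beta_j\in\Delta$. Fix also orthonormal coordinates $H_i$ on $\ga$. The metric \eqref{eq:horo} is left-invariant for a solvable group structure on $N\times\ga$. The fields $e^{-\beta_j(H)}X_j$ and $\partial/\partial H_i$ are unit left-invariant fields, and we call them the \emph{basic fields}.

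\begin{lemma}\label{l:word}
There is a sequence $Y_1,\dots,Y_\ell$ of simple basis vectors such that every $y\in N$ equals $\exp(t_1Y_1)\cdots\exp(t_\ell Y_\ell)$. The $t_i$ are Borel functions of $y$, bounded on compact sets, and $|t_i|\lesssim|\log y|^{c}$ when $|\log y|\le1$.
\end{lemma}
\begin{proof}
This is a standard form of Chow's theorem. The one-parameter groups of the simple basis vectors generate $N$. By Baire's theorem, the products along some fixed word with $|t_i|\le1$ cover an open set. Appending the reversed word, we cover a neighborhood of $1$. Now apply the automorphisms that multiply the part of height $j$ by $\theta^j$, $\theta>0$, and take a Borel selection.
\end{proof}

\subsection{Flows on graphs}

Let $\Gamma$ be a finite connected graph with a marked vertex $s$. A \emph{flow} is an antisymmetric integer function $f$ on oriented edges, and $\dv f(v)$ is the net outflow at $v$. A path from $a$ to $b$ is thus a flow with divergence $1_a-1_b$.

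In the \emph{sink problem with bound $\Lambda$}, an unknown flow satisfies $|f|\le\Lambda$ and $\dv f=1_s-1_{s^*}$ for some vertex $s^*$, called the sink. A query at a vertex returns the values of $f$ on the edges at that vertex. A randomized algorithm solves the problem if, for every such $f$, it queries $s^*$ with probability at least $2/3$.

\section{Complexity of the generalized vector equilibrium problem}\label{s:main}

Let $\Omega\subset M$ be a closed convex set containing $B_R$, and let $\mathbb Y$ be a topological vector space. For $x\in\Omega$, let $C(x)\subset\mathbb Y$ be a closed convex cone and let $e(x)\in\inter C(x)$. Given $F:\Omega\times\Omega\to2^{\mathbb Y}$ and $t\ge0$, put
\[
P_t(x)=\{y\in\Omega:\ F(x,y)\subset-t\,e(x)-\inter C(x)\}.
\]
The GVEP asks for $x\in\Omega$ with $P_0(x)=\varnothing$. We call $x$ an \emph{$\eps$-solution} if $P_\eps(x)=\varnothing$. We use the hypotheses of \cite{BBF}, with semicontinuity replaced by a Lipschitz condition:
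\begin{itemize}
\item[\bf h1.] $x\notin P_0(x)$ for all $x\in\Omega$;
\item[\bf h2.] $P_t(x)\subset P_0(z)$ whenever $x,z\in\Omega$ and $d(x,z)\le t$;
\item[\bf h3.] for every $x\in\Omega$, geodesic $\gamma:[0,1]\to\Omega$ and $t\in[0,1]$, the set $F(x,\gamma(t))$ lies in $F(x,\gamma(0))-C(x)$ or in $F(x,\gamma(1))-C(x)$;
\item[\bf h4.] $o\in P_0(x)$ for all $x\in\Omega\setminus B_R$.
\end{itemize}
In the \emph{scalar case}, $F$ is real-valued, $C(x)=\R_+$ and $e(x)=1$. Then {\bf h1}--{\bf h3} hold if $F(x,x)=0$, $F(\cdot,y)$ is $1$-Lipschitz and $F(x,\cdot)$ is quasiconvex.

A \emph{query} at $x\in\Omega$ returns $C(x)$, $e(x)$ and the whole mapping $F(x,\cdot)$. An algorithm succeeds when it queries an $\eps$-solution, and only queries are counted. Let $\Qd$ be the least number of queries with which a deterministic algorithm succeeds on every problem satisfying {\bf h1}--{\bf h4}. Let $\Qr\le\Qd$ be the corresponding number for randomized algorithms that succeed on each such problem with probability at least $2/3$.

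\begin{theorem}\label{th:main}
Let $M$ be a non-flat symmetric Hadamard manifold of dimension $n$ and rank $r$, and let $\lambda$ be given by \eqref{eq:lambda}. There is $\eps_0=\eps_0(M)>0$ such that the following hold for $0<\eps\le\eps_0$, $R\ge1$ and every closed convex $\Omega\supset B_R$.
\begin{itemize}
\item[(i)] If no factor of $M$ is a hyperbolic plane, then
\[
\Qr\asymp\Qd\asymp\eps^{1-n}R^{(r-1)/2}e^{\lambda R}.
\]
\item[(ii)] If $M$ is a hyperbolic plane, then $\Qr\asymp\Qd\asymp R^2/\eps$.
\item[(iii)] In all cases, for fixed $\eps$, both $R^{-1}\log\Qr$ and $R^{-1}\log\Qd$ tend to $\lambda$ as $R\to\infty$.
\end{itemize}
The lower bounds already hold for scalar problems.
\end{theorem}

The proof rests on six lemmas. The first two give the upper bounds and the other four give the lower bounds.

\subsection{An algorithm}

Fix $\eps\in(0,1]$. We define the \emph{cutting number} $\tau(Z)$ of a set $Z\subset M$ recursively. It is $0$ only for $Z=\varnothing$. For $j\ge1$, we have $\tau(Z)\le j$ if $Z$ has a partition into relatively open sets $Z'$, each admitting a point $p$ with $\tau(Z'\setminus B(p,\eps))\le j-1$.

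By induction, $\tau$ is monotone under inclusion. If $Z$ is partitioned into relatively open sets, then $\tau(Z)$ is the supremum of their cutting numbers. If $E$ is covered by $j$ open balls of radius $\eps$, then $\tau(Z)\le j+\tau(Z\setminus E)$.

\begin{lemma}\label{l:alg}
$\Qd\le\tau(B_R)$.
\end{lemma}
\begin{proof}
Set $P(z)=P_0(z)$ for $z\in\Omega$, and $P(z)=\Omega$ otherwise. By {\bf h1}, $z\notin P(z)$. By {\bf h3} and the inclusion $\inter C(z)+C(z)\subset\inter C(z)$, each $P(z)$ is convex.

Suppose that the queries $x_1,\dots,x_j$ have failed. They provide points $y_i\in P_\eps(x_i)$. Put
\[
D_j=B_R\setminus\bigcup_{i\le j}B(x_i,\eps),\qquad w_0=d(\cdot,B_R),\qquad w_i=\max\{0,\eps-d(\cdot,x_i)\}.
\]
Define $g_j:M\setminus D_j\to\Omega$ as follows. Let $g_0=o$. Let $g_j(z)$ be the point at the fraction $w_j(z)/\sum_{i\le j}w_i(z)$ of the segment from $g_{j-1}(z)$ to $y_j$; where $g_{j-1}$ is undefined, this fraction is $1$ and $g_j(z)=y_j$. The map $g_j$ is continuous because $g_{j-1}$ is bounded. By {\bf h2}, {\bf h4} and convexity, $g_j(z)\in P(z)$. So $g_j$ has no fixed point, and neither does the geodesic homotopy from $g_{j-1}$ to $g_j$ on $M\setminus D_{j-1}$.

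Identify $M$ with $\R^n$ by $\exp_o^{-1}$. If $Z$ is open and closed in the compact set $D_j$, choose a bounded open set $U$ with $U\cap D_j=Z$ and $\partial U\cap D_j=\varnothing$. Let $\ind_j(Z)$ be the Brouwer degree at $0$ on $U$ determined by the boundary values $z-g_j(z)$. By excision it does not depend on $U$. It is additive, vanishes on $\varnothing$, and is determined by the answers received. Moreover $\ind_0(B_R)=1$, and the homotopy above gives
\[
\ind_{j+1}\big(Z\setminus B(x_{j+1},\eps)\big)=\ind_j(Z).
\]

The algorithm keeps a set $Z_j$, open and closed in $D_j$, with nonzero index and $\tau(Z_j)\le\tau(B_R)-j$. It starts with $Z_0=B_R$. The partition of $Z_j$ in the definition of $\tau$ is finite by compactness, so some piece $Z'$ has nonzero index. Let $p$ be the point attached to $Z'$, and query its projection $x_{j+1}$ onto $\Omega$. Since $B(p,\eps)\cap\Omega\subset B(x_{j+1},\eps)$, after a failure we may take $Z_{j+1}=Z'\setminus B(x_{j+1},\eps)$. After $\tau(B_R)$ failures we would have an empty set of nonzero index, which is impossible.
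\end{proof}

\begin{lemma}\label{l:cut}
Let $R\ge1$. If no factor of $M$ is a hyperbolic plane, then $\tau(B_R)\lesssim\eps^{1-n}R^{(r-1)/2}e^{\lambda R}$. If $M$ is a hyperbolic plane, then $\tau(B_R)\lesssim R^2/\eps$. In all cases, $\tau(B_R)\lesssim\eps^{1-n}(R+\log\frac1\eps)R^re^{\lambda R}$.
\end{lemma}
\begin{proof}
Let $\alpha$ attain the minimum in \eqref{eq:lambda}, and let $m=\dim K\omega_\alpha$. Put $\eta(x)=\eps/\sinh\alpha(H(x))\in(0,\infty]$ and $c_0=1/\sinh(2|\alpha|)$. If $\eta(x)<c_0$, then $\alpha(H(x))>2|\alpha|\eps$. Hence \eqref{eq:pi} gives
\begin{equation}\label{eq:eta}
\eta(x')\asymp\eta(x),\quad d(\pi(x),\pi(x'))\lesssim\eta(x)\qquad\text{if }\eta(x)<c_0,\ d(x,x')\le\eps .
\end{equation}

Divide $K\omega_\alpha$ into finitely many bi-Lipschitz cubes, forming generation $0$, and subdivide them dyadically. For an open cube $q$ of generation $j$, let
\[
Z_q=\{x\in B_R:\ \eta(x)<c_02^{-j},\ \pi(x)\in q\},\qquad E_q=Z_q\setminus\bigcup_{q'}Z_{q'},
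\]
where $q'$ runs over the children of $q$. The sets $Z_{q'}$ are disjoint and relatively open. Let $S_q$ be the union of the boundaries of the children.

A point $x\in E_q$ has $\pi(x)\in S_q$ or $\eta(x)\ge c_02^{-j-1}$. By \eqref{eq:eta}, every $x$ within distance $\eps$ of $E_q$ therefore satisfies
\[
d(\pi(x),S_q)\lesssim\eta(x)\lesssim2^{-j}.
\]
For $t\lesssim2^{-j}$, the $t$-neighborhood of $S_q$ has measure $O(t\,2^{-j(m-1)})$. Integrating in polar coordinates, we find that the $\eps$-neighborhood of $E_q$ has volume $O(\eps\,2^{-j(m-1)}I)$, where
\[
I=\int_{H\in\ga^+,\,|H|\le R+1}\frac{J(H)}{\sinh\alpha(H)}\,dH\le\int_{|H|\le R+1}e^{(2\rho-\alpha)(H)}\,dH .
\]
Taking a maximal $\eps$-separated subset, we cover $E_q$ by $O(\eps^{1-n}2^{-j(m-1)}I)$ balls of radius $\eps$.

The same bound with $j=0$ holds for the part of $B_R$ outside all the sets $Z_q$ of generation $0$. Indeed, at a point within $\eps$ of that part, either $\eta\gtrsim1$ or $\pi$ is within $O(\eta)$ of the boundary of a cube of generation $0$. Finally, $Z_q$ is empty from some generation $j_0\lesssim R+\log\frac1\eps$ on. Consequently
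\[
\tau(B_R)\lesssim\eps^{1-n}I\sum_{j\le j_0}2^{-j(m-1)}.
\]
The last assertion follows from $I\lesssim R^re^{\lambda R}$. If no factor is a hyperbolic plane, then $m\ge2$ and $\lambda>0$. The sum is then bounded, and slicing perpendicularly to $2\rho-\alpha$ gives
\[
I\lesssim\int_0^\infty e^{\lambda(R-t)}(Rt)^{(r-1)/2}\,dt\lesssim R^{(r-1)/2}e^{\lambda R}.
\]

On a hyperbolic plane, bisect sectors repeatedly along radii. After $O(R)$ steps, each using $O(R/\eps)$ balls, the outer arc of the current sector has length at most $1$. Cutting that sector along the circles of integer radius uses $O(R/\eps)$ more balls and leaves pieces of diameter at most $2$. Dyadic subdivision of a coordinate square shows that each piece has cutting number $O(1/\eps)$.
\end{proof}

\subsection{From flows to equilibrium problems}

For $h\le1/4$, take the triangulation of Lemma~\ref{l:tri}. Let $\Gamma_h$ be the dual graph of the $n$-simplices meeting $B_{R-1/2}$, and let $s$ be the simplex with barycenter $o$. The union $|\Gamma_h|$ of these simplices lies in $B_{R-1/4}$.

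\begin{lemma}\label{l:red}
Let $\Lambda\ge1$. There is a constant $c_1=c_1(M,\Lambda)$ such that, if $h=c_1\eps\le1/4$, the sink problem on $\Gamma_h$ with bound $\Lambda$ can be solved with $\Qr$ queries. Only scalar problems are used in the reduction.
\end{lemma}
\begin{proof}
In this proof constants may also depend on $\Lambda$. Let $f$ be an admissible flow, extended by zero. We construct a vector field $V$ from $V_0=\nabla d(\cdot,o)$. Over each simplex we trivialize $TM$ by radial parallel transport from the barycenter. Outside the interior of $s$, the unit field $V_0$ is then $O(1/h)$-Lipschitz on every simplex. Its degree on the boundary of an $n$-simplex $\sigma$ is $1_s(\sigma)$.

On a face with zero flow, put $V=V_0$. On any other face $\sigma\cap\sigma'$, first precompose $V_0$ with a fixed Lipschitz self-map of the face that fixes the boundary and collapses a smaller concentric simplex to a point. On that smaller simplex, insert a rotated copy of a fixed map to $S^{n-1}$ that is constant on the boundary and has degree $-f(\sigma,\sigma')$ for the orientation of $\partial\sigma$. By antisymmetry, this prescription is the same from both sides. The degree of $V$ on $\partial\sigma$ is now
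\[
1_s(\sigma)-\dv f(\sigma)=1_{s^*}(\sigma).
\]

If $\sigma\ne s$ and $f$ vanishes on all its faces, put $V=V_0$ on $\sigma$. On $s^*$, extend $V$ conically, with a zero at the barycenter. On every other simplex, Hopf's theorem extends $V$ as a unit field. This extension can be taken $O(1/h)$-Lipschitz. Indeed, after rescaling, the boundary maps lie in a compact family of uniformly Lipschitz maps of degree zero. Each is uniformly close to one of finitely many of them, to which it is joined by a normalized linear homotopy.

Fix all these choices in advance. Then $V|_\sigma$ depends only on the values of $f$ on the faces of $\sigma$. Also $|V|\le1$, with equality outside the interior of $s^*$.

Let $\delta=6\eps$ and $T(x)=\exp_x(-\delta V(x))$. Since the curvature is bounded, the Jacobi equation shows that
\begin{equation}\label{eq:lip}
T\text{ is }(1+O(\delta/h))\text{-Lipschitz}.
\end{equation}
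For large $c_1$, the map $T$ is $2$-Lipschitz, $\delta<1/4$, and every point outside $|\Gamma_h|$ moves by $\delta$ along the segment joining it to $o$. In particular $T(\Omega)\subset\Omega$. Define
\begin{gather*}
F_T(x,y)=d(y,Tx)-d(x,Tx),\qquad F_o(x,y)=d(y,o)-d(x,o),\\
F(x,y)=\tfrac15\min\Big\{\delta,\ F_T(x,y),\ \max\big\{F_o(x,y),\ \delta-d(x,|\Gamma_h|)\big\}\Big\}.
\end{gather*}
Then $F(x,x)=0$, $F(\cdot,y)$ is $1$-Lipschitz, and $F(x,o)<0$ for $x\notin B_R$. For $x\notin|\Gamma_h|$, the triangle inequality gives $F_o(x,\cdot)\le F_T(x,\cdot)$. It follows that every sublevel set of $F(x,\cdot)$ is $\Omega$, or a sublevel set of $F_T(x,\cdot)$, or one of $F_o(x,\cdot)$. All these sets are convex, so {\bf h1}--{\bf h4} hold.

A query at $x$ can be answered with at most one query of $f$, at any simplex containing $x$. If $x$ is not interior to $s^*$, then $F(x,Tx)\le-\delta/5<-\eps$. Hence querying an $\eps$-solution results in querying the sink.
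\end{proof}

\subsection{Hiding the sink}

Let $\mathcal A$ be a finite indexed family of vertex sets of a finite connected graph $\Gamma$. We call its members \emph{tracks}, and we assume that each vertex lies in at most $\kappa$ of them. A \emph{route} is a simple path together with a set of tracks covering its vertices. We say that the route \emph{uses} these tracks.

\begin{lemma}\label{l:gas}
Suppose that a random route has independent endpoints and uses each track $A$ with probability $p_A$. Let $z>0$ and an integer $k\ge1$ satisfy
\begin{equation}\label{eq:gas}
\sum_{A\in\mathcal A}p_A(zp_A)^k\le\frac14 .
\end{equation}
Then the sink problem with bound $2\kappa k+1$ requires at least $z/(6\kappa k)$ queries.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of the route. Call a multiset $X$ of routes \emph{legal} if no track is used by more than $k$ of its members. In that case at most $\kappa k$ members pass through any vertex. Choose a legal $X$ with probability proportional to $\prod_\omega(z\nu(\omega))^{X(\omega)}/X(\omega)!$, where $X(\omega)$ is the multiplicity of $\omega$. Comparing the weights of $X$ and $X+\omega$ gives the usual identity for a conditioned Poisson process: for every $\Phi\ge0$,
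\begin{equation}\label{eq:mecke}
\mathbb E\sum_{\omega\in X}\Phi(X,\omega)=z\,\mathbb E\big[\Phi(X+\omega,\omega)\,1_{\{X+\omega\text{ legal}\}}\big],
\end{equation}
where on the right $\omega$ has law $\nu$ and is independent of $X$.

Applying \eqref{eq:mecke} $k$ times shows that the expected number of ordered $k$-tuples of distinct members of $X$ using $A$ is at most $(zp_A)^k$. By \eqref{eq:gas}, $X+\omega$ is therefore illegal with probability at most $1/4$.

To a legal $X$ and a vertex $v$ we attach an instance $f(X,v)$. Let $\varphi$ be the sum of the paths of $X$, and let $D=\dv\varphi+1_v-1_s$. Some flow bounded by $\kappa k+1$ has divergence $D$, for example $\varphi$ plus a simple path from $v$ to $s$. For each $D$ that can occur, fix one such flow $g_D$, \emph{depending only on $D$}. Put
\[
f(X,v)=\varphi-g_D .
\]
This flow is bounded by $2\kappa k+1$, and its sink is $v$.

Independently of $X$, sample a final vertex $b$, and then two routes $\omega,\omega'$ independently from $\nu$ conditioned to end at $b$. Let $a,a'$ be their initial vertices. Since the endpoints of a route are independent, $a'$ is independent of $\omega$, and $a$ is independent of $\omega'$. The event $G$ that both $X+\omega$ and $X+\omega'$ are legal has probability at least $1/2$. On $G$, the instances
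\[
f=f(X+\omega,a'),\qquad f'=f(X+\omega',a)
\]
have the same $D$. Thus they differ only along the paths of $\omega$ and $\omega'$.

Suppose that an algorithm solves the sink problem with $q$ queries. Fix its random choices so that, with probability at least $1/3$, $G$ occurs and the run on $f$ succeeds. Let $E$ be the event that $X+\omega$ is legal and the run on $f$ queries a vertex of $\omega$. Define $E'$ in the same way with $\omega'$ and $f'$. A run on $f(X,v)$ meets at most $q\kappa k$ members of $X$. Hence \eqref{eq:mecke}, applied for each fixed $v$, gives $\mathbb P(E)=\mathbb P(E')\le q\kappa k/z$.

On $G$, a successful run on $f$ queries $a'$, which lies on $\omega'$. The runs on $f$ and $f'$ make the same queries up to and including the first one that lies on $\omega$ or $\omega'$. So $E$ or $E'$ occurs. We conclude that $1/3\le2q\kappa k/z$.
\end{proof}

On the hyperbolic plane an additional factor $R$ comes from a binary search, which the next lemma captures.

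\begin{lemma}\label{l:layers}
Suppose that the tracks are connected and form $m\ge8$ layers of $2k$ tracks each, with $k\ge2$. Suppose also that each track meets every track of the next layer. Then the sink problem with bound $2\kappa+1$ requires at least $k\log(m/2)/(33\kappa)$ queries.
\end{lemma}
\begin{proof}
Fix $j\in\{2,\dots,m-1\}$, and put $n_i=k+1$ for $i\le j$ and $n_i=k$ for $i>j$. In layer $i$ choose a set $O_i$ of $n_i$ \emph{occupied} tracks: the first $n_i$ tracks if $i\in\{1,m\}$, and a uniformly random set otherwise. Choose uniformly random injections $O_{i+1}\to O_i$, which define predecessors and successors. All choices are independent. Exactly one track of $O_j$ has no successor, and we call it the \emph{dead end}.

Fix a marked vertex in each track, and a common vertex for each pair of tracks in consecutive layers. In every occupied track, send one unit along a fixed simple path from the vertex shared with its predecessor to the vertex shared with its successor. Use the marked vertex when one of these is missing. Add $k$ fixed return walks between marked vertices of layers $m$ and $1$, the $l$-th running through the $l$-th tracks. Add also a path from $s$ to the marked vertex of track $k+1$ of layer $1$. The resulting flow is bounded by $2\kappa+1$, and its sink lies in the dead end.

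A vertex query is simulated by at most $3\kappa$ \emph{questions}. A question asks whether a track is occupied, or asks for the successor or predecessor of a track known to be occupied. We omit questions whose answers are known, and bound the number $q$ of questions needed to receive the answer ``dead end''.

The \emph{target} of a question is the layer of the track tested or sought. Suppose that the target layer $i$ has $a$ tracks known to be occupied and $b$ known to be vacant. An untested track is then occupied with conditional probability
\[
u=(n_i-a)/(2k-a-b).
\]
For a question about a neighbor, suppose that $l$ links between the two layers are known. Given that the answer is not ``dead end'', each known occupied track without such a link has probability $1/(n_i-l)$, and each untested track has probability $u/(n_i-l)$.

A question involves at most two layers. Call a layer \emph{heavy} once at least $k/2$ questions have involved it, so that at most $4q/k$ layers become heavy. If the target is an inner layer that is not heavy, the probabilities above for $n_i=k+1$ are at most $1+2/k$ times those for $n_i=k$. While layer $j$ is not heavy, a question about a successor of one of its tracks receives the answer ``dead end'' with conditional probability at most $2/k$.

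Now define a reference process that does not depend on $j$ and never answers ``dead end''. It answers by the formulas above, and halts if they fail to define a distribution. It uses the true values of $n_1$ and $n_m$. For an inner layer it uses $n_i=k$ until the layer becomes heavy, and from then on a value in $\{k,k+1\}$ chosen by one fair coin. Every transcript of length at most $q$ without ``dead end'' has probability under $j$ at most
\[
2^{4q/k}(1+2/k)^q\le e^{5q/k}
\]
times its reference probability.

To succeed under $j$, the algorithm must either make layer $j$ heavy before finding the dead end, or find it while that layer is not heavy. Summing these probabilities over $j$ and comparing with the reference process, we obtain
\[
\frac m2\le\frac23(m-2)\le e^{5q/k}\Big(\frac{4q}k+\frac{2q}k\Big)\le e^{11q/k}.
\]
Thus $q\ge k\log(m/2)/11$, and the lemma follows.
\end{proof}

\subsection{Routes in a symmetric space}

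We now construct the routes needed in Lemma~\ref{l:gas}. Each movement in the direction of a simple root $\alpha$ is made at levels where $2\rho-\alpha$ is nearly maximal.

\begin{lemma}\label{l:routes}
Assume $\lambda>0$. There is an integer $k=k(M)$ such that the following holds for all sufficiently large $R$ and small $h$, with thresholds depending only on $M$. Put
\[
W=h^{1-n}R^{(r-1)/2}e^{\lambda R}.
\]
There is an indexed family of subsets of $M$, again called tracks, such that every set of diameter at most $h$ meets $O(1)$ of them. There is also a random path in $B_{R+O(1)}$ with independent endpoints, covered by a random finite set of tracks, such that
\begin{equation}\label{eq:goal}
\sum_Ap_A(Wp_A)^k\lesssim1,
\end{equation}
where $p_A$ is the probability that the track $A$ is used.
\end{lemma}
\begin{proof}
We work in the coordinates \eqref{eq:horo}.

\smallskip\noindent\emph{Step 1: levels.} For $\alpha\in\Delta$, let $u_\alpha$ be the unit vector in the direction of $2\rho-\alpha$. By \eqref{eq:rho}, every other simple root is positive on $u_\alpha$. Also $\alpha(u_\alpha)\ge0$, with equality exactly when $m_\alpha=1$ and $m_{2\alpha}=0$. In that case we call $\alpha$ \emph{thin}. Let
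\[
\Pi_\alpha=\big\{H=tu_\alpha+v:\ R-1\le t\le R,\ v\perp u_\alpha,\ |v|\le\sqrt R,\ \alpha(H)\ge\tfrac12|\alpha|\sqrt R\big\}.
\]
If $\alpha$ is thin, the last condition keeps a fixed proportion of the cylinder. Otherwise it is automatic for large $R$. Thus $\Pi_\alpha$ has measure $\asymp R^{(r-1)/2}$ and lies in $\{|H|\le R+1\}$. Within distance $1$ of $\Pi_\alpha$ we have
\begin{equation}\label{eq:levels}
(2\rho-\alpha)(H)\ge\lambda R-O(1),\qquad\alpha(H)\ge c\sqrt R,\qquad\beta(H)\ge cR\quad(\beta\in\Sigma^+\setminus\{\alpha\}).
\end{equation}
Moreover $\alpha(H)\lesssim\sqrt R$ there if $\alpha$ is thin, and $\alpha(H)\ge cR$ if it is not.

Choose $H_\alpha$ uniformly in $\Pi_\alpha$ for each $\alpha\in\Delta$, and choose two more points $H',H''$ uniformly in one fixed $\Pi_\alpha$, all independently. We call these the \emph{chosen levels}. A random element of $N$ is \emph{diffuse} if it lies in a compact set depending only on $M$ and its conditional density, given the chosen levels, is $O(1)$.

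\smallskip\noindent\emph{Step 2: short tracks.} Fix a basic field, and let $I(x,t)$ be its orbit through $x$ for times in $[-t,t]$. Its flow consists of right translations, so it is $O(1)$-Lipschitz for bounded times. Choose a maximal set of points $x$ whose segments $I(x,1)$ are at mutual distance at least $h$. By maximality, every orbit segment of length at most $1$ lies in the $O(h)$-neighborhood of one of the segments $I(x,3)$. These neighborhoods are the \emph{short tracks} of the field. Each has volume $O(h^{n-1})$.

If the track of $x$ meets $B(x',2h)$, then $I(x,1)$ lies within $O(h)$ of $I(x',4)$. The $h/2$-neighborhoods of the segments $I(x,1)$ are disjoint and have volume $\gtrsim h^{n-1}$. Hence only $O(1)$ short tracks meet that ball.

\smallskip\noindent\emph{Step 3: long tracks.} Let $Y$ be a simple basis vector with root $\alpha$. The other basis vectors span an ideal $\gn_Y$. Every $y\in N$ is uniquely $\exp(v)\exp(tY)$ with $v\in\gn_Y$, and $dy=dv\,dt$. For $\bar H\in h\mathbb Z^r$, consider the grid in $\gn_Y$ with spacing $he^{-\beta_j(\bar H)}$ in the direction $X_j$. For each grid point $\bar v$, consider the line
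\[
L(\bar v,\bar H)=\{(\exp(\bar v)\exp(tY),\bar H):\ t\in\R\}.
\]

We claim that a ball of radius $O(h)$ meets $O(1)$ of these lines. Only $O(1)$ levels $\bar H$ occur. Fix one, and apply the isometry that shifts it to $0$ and multiplies each $\mathfrak g_\beta$ by $e^{\beta(\bar H)}$. The grid then has spacing $h$. The coordinate $t$ is a homomorphism on $N$, so it varies by $O(h)$ on the ball. Thus, if the lines of $\bar v_0$ and $\bar v$ both meet the ball, then for a value $t_0$ depending only on the ball,
\[
\log\big(\exp(-t_0Y)\exp(-\bar v_0)\exp(\bar v)\exp(t_0Y)\big)=O(h).
\]
Fix $\bar v_0$. The $X_j$-coordinate of the left side is $\bar v_j$ plus a function of the coordinates of $\bar v$ of smaller height. Proceeding by increasing height, we have $O(1)$ choices for each $\bar v_j$. This proves the claim.

Round $H_\alpha$ to $\bar H\in h\mathbb Z^r$, write $\bar v$ for the coordinatewise rounding of $v$ to the corresponding grid, and define
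\[
\Psi_Y\big(\exp(v)\exp(tY)\big)=\exp(\bar v)\exp(tY)\exp(v-\bar v).
\]
This map has three properties.
\begin{itemize}
\item[(a)] It preserves Haar measure. Indeed, it keeps $t$, and it adds to each $v_j$ a Borel function of $t$ and of the coordinates of smaller height.
\item[(b)] It moves the points of a fixed compact subset of $N$ by $O(e^{-cR})$. Indeed, $\beta_j(\bar H)\ge cR$ for all $X_j\ne Y$ by Step 1, since $\beta_j=\alpha$ can occur only when $\alpha$ is not thin.
\item[(c)] The point $(\Psi_Y(y),H_\alpha)$ is within $O(h)$ of $L(\bar v,\bar H)$, by \eqref{eq:horo}.
\end{itemize}
The \emph{long tracks} are the $O(h)$-neighborhoods of the lines, with the constant from (c).

\smallskip\noindent\emph{Step 4: the path.} Choose $y_0$ and $y_*$ independently and uniformly in a fixed compact neighborhood of $1\in N$. The endpoints of the path are $(y_0,H')$ and $(y_*,H'')$, which are independent. Apply Lemma~\ref{l:word} to $g=y_0^{-1}y_*$, and put $y_i=y_{i-1}\exp(t_iY_i)$, so that $y_\ell=y_*$. The pair $(y_0,g)$ has bounded density and compact support, and $y_0^{-1}y_i$ is a function of $g$. Hence each $y_i$ is diffuse. By (a) and (b), so are
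\[
y_i^-=\Psi_{Y_i}(y_{i-1}),\qquad y_i^+=\Psi_{Y_i}(y_i).
\]
The $N$-coordinate of the path visits $y_0,y_1^-,y_1^+,y_1,y_2^-,\dots,y_\ell$ in this order, by moves of three kinds.

\emph{Long moves.} Let $\alpha$ be the root of $Y_i$. The points $y_{i-1}$ and $y_i$ have the same coordinate $v$. By (c), we can go from $(y_i^-,H_\alpha)$ to $(y_i^+,H_\alpha)$ inside one long track.

\emph{Small moves.} Let $(y,y')$ be one of the pairs $(y_{i-1},y_i^-)$ or $(y_i^+,y_i)$. By (b), $|\log(y^{-1}y')|\le\delta$ for a deterministic $\delta\asymp e^{-cR}$. Choose $w$ independently and uniformly in $\{|\log w|\le\delta\}$, and define $w'$ by $yw=y'w'$. Go from $y$ to $yw$ along the word of $w$ given by Lemma~\ref{l:word}, and then to $y'$ backwards along the word of $w'$. Each letter $\exp(tY)$ has $|t|\le\theta$, where $\theta\lesssim e^{-cR}$ is deterministic. We perform it at the level $H_\alpha$, where $\alpha$ is the root of $Y$. We cut it into $\lceil\theta e^{\alpha(H_\alpha)}\rceil$ equal pieces, which have length at most $1$, and use one short track for each piece.

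The $N$-coordinates of the endpoints of all these pieces are diffuse. To see this, note that given $y$, $y'$ and the chosen levels, $w'$ has density $O(\delta^{r-n})$ and lies in a fixed set of measure $O(\delta^{n-r})$. So, given the chosen levels, $(y',w')$ has joint density $O(\delta^{r-n})$. By right invariance, $y'\phi(w')$ is diffuse for every bounded Borel map $\phi$, which may depend on the chosen levels. The same argument applies to $(y,w)$.

\emph{Vertical moves.} Between consecutive moves, and at both ends, we pass from one chosen level to the next, keeping the $N$-coordinate fixed. That coordinate is diffuse. If the two levels are different random variables, divide the segment between them into $\lceil2R\rceil+2$ equal parts, and traverse each part one coordinate at a time. This gives $O(R)$ pieces of length at most $1$, and we use one short track for each piece.

The list of moves is deterministic and has length $O(1)$. We give each move its own copy of the families of tracks it needs, so the overlap remains $O(1)$. The path stays within $O(1)$ of points $(y,H)$ with $y$ in a fixed compact set and $|H|\le R+2$. Since $d(o,(y,H))\le d(o,(y,0))+|H|$, it lies in $B_{R+O(1)}$.

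\smallskip\noindent\emph{Step 5: the estimate.} Suppose that a move uses at most $b$ tracks, and that $Wp_A\le\sigma$ for all tracks in its copy. Then it contributes at most $b\sigma^k$ to \eqref{eq:goal}.

For a long move, $b=1$. A given $\bar H$ has probability $O(h^rR^{-(r-1)/2})$. Given the chosen levels, a given $\bar v$ has probability $O(h^{n-r-1}e^{-(2\rho-\alpha)(\bar H)})$, because $y_{i-1}$ is diffuse. By \eqref{eq:levels}, $\sigma\lesssim1$.

For a small move, a track can be used only if it contains an endpoint of a piece. By diffuseness and \eqref{eq:horo}, the expected number of such endpoints per unit volume of $M$ is
\[
\lesssim R^{-(r-1)/2}\sup_{H\in\Pi_\alpha}\big(1+\theta e^{\alpha(H)}\big)e^{-2\rho(H)}.
\]
A short track has volume $O(h^{n-1})$, so $\sigma\lesssim\theta+\sup_{\Pi_\alpha}e^{-\alpha(H)}$. If $\alpha$ is thin, then $b=1$ for large $R$, and $\sigma\lesssim1$. Otherwise $b\le e^{O(R)}$ and $\sigma\lesssim e^{-cR}$, so $b\sigma^k\lesssim1$ for a suitable $k=k(M)$.

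For a vertical move, the level of each endpoint of a piece is a coordinatewise convex combination of two independent chosen levels. One of the two has all its weights at least $1/4$, so this level has density $O(R^{-(r-1)/2})$. It lies within distance $1$ of the segment between the two chosen levels. Hence it satisfies $2\rho(H)\ge\lambda R+c\sqrt R$, by \eqref{eq:levels} and linearity. As before, we obtain $b\lesssim R$ and $\sigma\lesssim Re^{-c\sqrt R}$, so that $b\sigma^k\lesssim1$.

Summing over the moves proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds follow from Lemmas~\ref{l:alg} and~\ref{l:cut}. By Lemma~\ref{l:red}, it remains to bound from below the cost of the sink problem on $\Gamma_h$, with a bound $\Lambda$ depending only on $M$. We then take $h=c_1\eps$, which determines $\eps_0$.

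We replace each track in $M$ by the set of simplices of $\Gamma_h$ that meet it, discarding empty sets. Simplices have diameter at most $h$, so $\kappa\lesssim1$ in all the constructions below. We assign to each point of $B_{R-1/2}$, by a fixed Borel rule, a simplex containing it. A path in $B_{R-1/2}$ then yields a simple path in $\Gamma_h$, made of simplices that meet it, between the simplices assigned to its endpoints. This preserves the independence of the endpoints.

Suppose that $\lambda>0$ and $R$ is large. Apply Lemma~\ref{l:routes} with $R-O(1)$ in place of $R$, so that the path lies in $B_{R-1/2}$. By \eqref{eq:goal}, condition \eqref{eq:gas} holds with $z=cW$. Lemma~\ref{l:gas} gives
\begin{equation}\label{eq:lower}
\Qr\gtrsim\eps^{1-n}R^{(r-1)/2}e^{\lambda R}.
\end{equation}

Suppose next that $M$ is a hyperbolic plane, with metric $dH^2+e^{2aH}dy^2$, and that $R$ is large. Put $k=\lfloor R/(8h)\rfloor$. The rectangle $0\le y\le1$, $R/2\le H\le3R/4$ lies in $B_{R-1/2}$. Take its vertical segments at spacing $he^{-aR/2}$ in $y$, and group them into consecutive blocks of $2k$. There are $\gtrsim e^{aR/2}/R$ blocks, and each block is a layer. Between two consecutive blocks insert a layer of $2k$ horizontal segments spanning both blocks, at the levels $R/2+ih$, $1\le i\le2k$. A set of diameter at most $h$ meets $O(1)$ of all these segments. Lemma~\ref{l:layers} applies with $\log(m/2)\gtrsim R$, and gives $\Qr\gtrsim R^2/\eps$.

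For $1\le R\lesssim1$ we only need $\Qr\gtrsim\eps^{1-n}$. Take a fixed coordinate cube in $B_{1/2}$, and join two independent uniform points of it by changing one coordinate at a time. As tracks, use the $O(h)$-neighborhoods of the axis-parallel lines of a grid of spacing $h$. A route uses at most $n$ tracks, and $p_A\lesssim h^{n-1}$. Lemma~\ref{l:gas} applies with $k=1$ and $z=ch^{1-n}$.

This proves (i) and (ii). Item (iii) follows from the last bound of Lemma~\ref{l:cut}, together with \eqref{eq:lower} if $\lambda>0$ and with $\Qr\ge1$ if $\lambda=0$.
\end{proof}

\begin{remark}
In rank one, normalize the largest sectional curvature to $-1$. Then $\lambda=n-2$ for real hyperbolic $n$-space. It equals $2m-1$ and $4m+1$ for complex and quaternionic hyperbolic $m$-space, $m\ge2$, and $21$ for the octonionic plane.

For $m\times m$ positive definite matrices with the metric $\operatorname{tr}(X^{-1}dX\,X^{-1}dX)$, we have $r=m$, and the roots are $(H_i-H_j)/2$ with multiplicity one. Thus $|2\rho|^2=(m^3-m)/12$ and $|\alpha|^2=1/2$. By \eqref{eq:rho}, $\lambda^2=|2\rho|^2-|\alpha|^2$, which gives the formula in the introduction.

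By Lemma~\ref{l:cut} and \eqref{eq:lower}, for fixed small $\eps$ the cost on a non-flat $M$ is polynomial in $R$ exactly when $M$ is the product of a hyperbolic plane and $\R^{n-2}$.
\end{remark}

\begin{remark}
Fix $L>1$. The conclusions of Theorem~\ref{th:main} also hold for finding $x$ with $d(x,Tx)\le\eps$ from evaluations of an $L$-Lipschitz map $T:B_R\to B_R$, with $\eps_0$ and the constants depending also on $L$. For the upper bound, use the bifunction $F_T/(2L+1)$ on $\Omega=B_R$. For the lower bound, use the maps $T$ of Lemma~\ref{l:red}, which are $L$-Lipschitz for large $c_1$ by \eqref{eq:lip}.
\end{remark}

\begin{remark}
Some hypothesis linking the cones at nearby points, such as {\bf h2}, is needed even for existence. Take $\Omega=[0,1]\subset\R$ and $F(x,y)=\{y-x\}$, with $C(x)=\R_-$ for $x<1/2$ and $C(x)=\R_+$ otherwise. This problem satisfies the hypotheses of Theorem~3.1 in the June 2014 version of \cite{BBF}. It has no solution, since $1\in P_0(x)$ for $x<1/2$ and $0\in P_0(x)$ for $x\ge1/2$.
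\end{remark}

\section{Final remarks}\label{s:final}

We have determined the order of the query complexity of Lipschitz GVEPs, at small accuracy, on every irreducible symmetric space of noncompact type and on every non-flat product without a hyperbolic plane factor. For proper products with such a factor we have found the exponential rate, but not the exact power of $R$. We have not tracked how the constants depend on $M$, and we have not counted the work done between queries. It would be interesting to know whether deterministic and randomized complexity agree up to a constant factor on every Hadamard manifold of bounded curvature. Lemmas~\ref{l:alg} and~\ref{l:gas} do not use symmetry, but our construction of long tracks does.

\end{document}
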